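# Learning Every Hierarchical Riffle Independent Model of Rankings from Low-Order Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical riffle independent model ranks a set of items by ranking subsets independently and interleaving the results along a tree. The known guarantee for learning such a model covers a single split and requires strong dependence within both sides. We prove that every such model can be learned in quasi-polynomial time, with error measured in transport distance between rankings. The tree is unknown and may have any depth. The interleaving distributions are arbitrary and may have exponentially many parameters. The learner needs only coarse ratings of polylogarithmically many items at a time. The main step is a detectability theorem: any distribution that has nearly the same low-order marginals as the model, and nearly as much entropy at every scale, is close to the model. In particular, two hierarchical models with close low-order marginals are close, even when their trees differ. Learning in total variation, or learning without riffled independence, requires exponentially many samples.

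## 1. Introduction

A distribution on the rankings of $n$ items has $n!-1$ parameters, so estimating one requires structure. Huang and Guestrin [2010] proposed *riffled independence* as that structure. Two sets of items are ranked independently, and an independent shuffle merges the two lists. Recursion gives a tree of shuffles. These models describe coalitions in election data, and they include many of the standard parametric families.

The proposal rests on two expectations: that these models can be learned from data, and that low-order statistics suffice to learn them. Huang and Guestrin proved both for one split, assuming that every triplet of items on the same side has noticeable mutual information. That assumption fails as soon as a side with at least three items splits again. They asked when low-order statistics detect riffled independence, and how partial rankings affect learning.

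There are real obstacles. The hierarchy need not be identifiable. A single interleaving distribution can have exponentially many parameters, and it can hide dependence from all low-order marginals. We show that whatever is hidden in this way can only move items a short distance on average. If error is measured by how far items must be moved, no assumption beyond the model itself is needed.

The paper is organized around the following contributions.

- Section 2 states the main result. Every hierarchical riffle independent model of bounded arity can be learned to transport error $\varepsilon$ in time $\exp\big((\varepsilon^{-1}\log n)^{O(1)}\big)$. To our knowledge, no subexponential guarantee was known for this class.
- Section 3 coarsens rankings into tiers and cuts an arbitrary hierarchy into balanced pieces.
- Section 4 gives the detectability theorem and shows that marginals of polylogarithmic order determine a model. The theorem is proved in the appendix.
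- Section 5 gives the algorithm. It works from partial ratings and tolerates a small amount of contamination.
- Section 6 shows that exponential dependence on $1/\varepsilon$ is necessary, and that the result fails for total variation and for unstructured distributions.

## 2. Distributions on rankings

Let $V$ be a set of $n\ge2$ items. A *ranking* is a bijection $\sigma:V\to\{1,\dots,n\}$.

### 2.1 Hierarchical riffle independent models

**Definition 1.** A *hierarchy of arity $\ell$* is a rooted tree whose leaves are the items and whose internal nodes have between $2$ and $\ell$ children. We identify a node with the set of items below it.

An *interleaving* at $v$ is a word of length $|v|$ containing the name of each child $c$ exactly $|c|$ times. It merges rankings of the children by filling the occurrences of $c$ with the items of $c$, in order.

A *hierarchical riffle independent model*, or simply a *model*, draws interleavings $\tau_v\sim m_v$ independently at all internal nodes and merges from the leaves up. The distributions $m_v$ are arbitrary.

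Binary nodes are the splits of Huang and Guestrin. A leaf set with an arbitrary relative ranking factor is a node whose children are single items. Definition 1 therefore covers all of their hierarchies with leaf sets of size at most $\ell$, including thin chains. Mallows models, repeated insertion models and recursive inversion models have arity $2$.

### 2.2 Measuring error

We use the normalized footrule and its transport distance,
$$
d(\sigma,\sigma')=\frac1{n^2}\sum_{x\in V}|\sigma(x)-\sigma'(x)|,\qquad
d_W(h,h')=\min\ \mathbb E\,d(\sigma,\sigma'),
$$
where the minimum is over couplings of $\sigma\sim h$ and $\sigma'\sim h'$. The footrule is within a factor of two of Kendall's distance [Diaconis and Graham, 1977], so all results hold for that distance too. A bound on $d_W$ controls the expectations of all Lipschitz functions of the full ranking simultaneously.

**Example 2 (two parties).** Two parties each rank their own candidates in a fixed order. Divide the ranks into $r$ consecutive bands, each holding $f=\lfloor n/2r\rfloor$ candidates from each party, and put any remaining candidates last. A bit $z_i$ says which party fills the first half of band $i$. Every distribution of $z\in\{0,1\}^r$ gives a model of arity $2$.

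Compare a uniform $z$ with a uniform $z$ of even weight. The two models have the same marginals of every order below $r$, and their total variation distance is $1/2$. Their transport distance is only $O(1/r^2)$.

### 2.3 Main result

**Theorem 3.** *There is an algorithm that, given $n$, $\ell$, $\varepsilon\in(0,1)$ and independent samples from an unknown model $h$ of arity $\ell$, outputs a sampler for a distribution $\hat h$ on rankings with*
$$\mathbb E\,d_W(\hat h,h)\le\varepsilon .$$
*Its sample size and running time are $\exp\big((\ell\,\varepsilon^{-1}\log n)^{O(1)}\big)$.*

The output is a junction tree over coarse ranks, followed by a sorting step. It is not itself a riffle hierarchy.

**Parameters.** Throughout the paper,
$$
K=\lceil 8/\varepsilon\rceil,\quad L=\ell K\lceil\log_2 2n\rceil,\quad
\delta=L^{-C_0},\quad B=\delta^{-20},\quad b=B^4,\quad \eta=B^{-8},
$$
where $C_0$ is a large absolute integer. We write $F\lesssim G$ if $F\le L^CG$ for an absolute constant $C$ that does not depend on $C_0$. All vector norms are $\ell_1$ norms, and entropies are in nats.

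The *total correlation* of random variables is $\mathrm{TC}(Z_1,\dots,Z_r)=\sum_iH(Z_i)-H(Z_1,\dots,Z_r)$. We use Fano's inequality in the following form. If $Z,Z'$ take values in $\Xi$ and differ with probability at most $\rho$, then
$$
|H(Z)-H(Z')|\le\max\{H(Z\mid Z'),H(Z'\mid Z)\}\le\rho\log|\Xi|+2\sqrt\rho. \tag{1}
$$

## 3. Tiers and pieces: definitions and basic properties

### 3.1 Tiers

The *tier* of item $x$ is $Y_x=\lceil K\sigma(x)/n\rceil\in[K]$. We write $h_S$ for the law of $Y_S=(Y_x)_{x\in S}$. Define
$$
y_x=(\mathbf 1[Y_x\le t])_{t=1}^K,\qquad N_S=\sum_{x\in S}y_x .
$$
Then $\|Y-Y'\|=\sum_x\|y_x-y'_x\|$.

Let $\tau^c(s)$ count the occurrences of $c$ among the first $s$ letters of $\tau$. For every child $c$ of $v$,
$$
N_c(t)=\tau_v^c\big(N_v(t)\big). \tag{2}
$$
We call $N_v$ the *state* of $v$. The root state is deterministic. The state $N_v$ depends only on interleavings at strict ancestors of $v$, and it has entropy at most $K\log(n+1)$. By (2) and the independence of the interleavings, the states form a Markov process on the tree, with leaf states $y_x$.

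It is enough to learn the tiers.

**Lemma 4.** *Let $Y$ be the tiers of $\sigma$, and let $\hat\sigma$ be obtained by sorting any $\hat Y\in[K]^V$. Then $d(\hat\sigma,\sigma)\le\frac2K\big(1+\|\hat Y-Y\|/n\big)$.*

*Proof.* Put $z_x=n\hat Y_x/K$. Sorting produces a ranking closest to $z$ in $\ell_1$, so $\|\hat\sigma-\sigma\|\le2\|z-\sigma\|$. Also $|z_x-\sigma(x)|\le\frac nK(|\hat Y_x-Y_x|+1)$. ∎

### 3.2 Cutting a hierarchy into pieces

At each internal node $v$, call one largest child *heavy* and the others *light*. Let $\operatorname{light}(v)$ be the union of the light children, and put $a_v=|\operatorname{light}(v)|$. A light child has at most half the items of its parent, so an item lies in at most $\log_2n$ light children. Following heavy children partitions the nodes into *heavy paths*, each ending at a leaf.

A *segment* is a nonempty set of consecutive nodes on a heavy path. Let $P^\uparrow$ be its top node. Let $P^\downarrow$ be the heavy child of its bottom node, or $\emptyset$ if that node is a leaf. The segment represents the item set $P=P^\uparrow\setminus P^\downarrow$. We write $\mathcal N(P)$ for the internal nodes contained in $P^\uparrow$ but not in $P^\downarrow$. Their light children are subsets of $P$, so
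$$
\sum_{v\in\mathcal N(P)}a_v\lesssim|P|. \tag{3}
$$

We now define a tree of segments, called *pieces*. Its root is the complete heavy path starting at $V$. A piece $P$ other than a single leaf is *split* at the first node $v$ of its segment at which the running sum of the $a$'s, taken from the top, reaches $|P|/2$. The children of $P$ are:

- the parts of the segment above and below $v$, when nonempty;
- the complete heavy path starting at each light child of $v$.

There are at most $\ell+1$ children, and they partition the items of $P$. Children of the first kind have size at most $|P|/2$. If $P$ is a complete heavy path, so do children of the second kind. Sizes thus halve every two generations, and the tree of pieces has depth $O(\log n)$.

Pieces in one generation are disjoint. Hence, for every $X\subseteq V$ and $M>0$,
$$
\sum_P|P\cap X|\lesssim|X|,\qquad \#\{P:|P\cap X|>M\}\lesssim|X|/M. \tag{4}
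$$
Each node also belongs to $\mathcal N(P)$ for only $O(\log n)$ pieces $P$.

**Lemma 5.** *Given $X\subseteq V$, let $P_1,\dots,P_r$ be the maximal pieces containing at most $b$ items of $X$. The sets $D_i=P_i\cap X$, called the blocks of $X$, partition $X$. Under $h$,*
$$\mathrm{TC}(Y_{D_1},\dots,Y_{D_r})\lesssim|X|/b .$$

*Proof.* If $r=1$ there is nothing to prove. Otherwise the parent of each $P_i$ contains more than $b$ items of $X$, so $r\lesssim|X|/b$ by (4). By the Markov property, $Y_P$ and $Y_{V\setminus P}$ are independent given $N_{P^\uparrow}$ and $N_{P^\downarrow}$. The total correlation is therefore at most $\sum_iI(Y_{P_i};Y_{V\setminus P_i})\le2rK\log(n+1)$. ∎

## 4. Structure discovery I: low-order detectability

When must a candidate distribution $g$ be close to a model $h$? Matching low-order marginals is insufficient, because an error-correcting code can imitate independent bits on every small set. A lower bound on total entropy does not repair this, because each bit might control a large group of items. We require enough entropy on random subsets of every density.

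Give the items independent *arrival times* $u_x$, uniform on $[0,1]$, and put $U_p=\{x:u_x\le p\}$. The candidate is allowed to depend on $u$.

**Definition 6.** A family $(g^u)$ of distributions on $[K]^V$ *matches* $h$ if the following hold for almost every $u$.

- **(M1)** $\mathrm{TV}(g^u_S,h_S)\le\eta$ whenever $|S|\le b$.
- **(M2)** For each $p\in(0,1]$ there is a set $X\supseteq U_p$ with $|X|\le2|U_p|$ and $H(g^u_X)\ge H(h_X)-|X|/B^3$.

Neither condition refers to the hierarchy.

**Theorem 7 (detectability).** *Let $h$ be a model of arity $\ell$, and suppose $(g^u)$ matches $h$. For each $u$ one can couple $Y'\sim g^u$ with $Y\sim h_V$ so that, averaging also over $u$,*
$$\mathbb E\|Y'-Y\|\lesssim\sqrt\delta\,n .$$
*In particular, the left side is at most $n/2$ when $C_0$ is large enough.*

The proof is in the appendix and has three steps. First, we decode an interleaving at each node from a few coordinates of $Y'$. Second, (M2) shows that the decoded interleavings are nearly independent. Third, we run the model on these interleavings and show that it nearly reproduces $Y'$. The last step uses the monotonicity of (2), which prevents errors from growing as they pass down the tree.

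**Corollary 8.** *Let $h,h'$ be models of arity $\ell$, on possibly different hierarchies. Suppose that for every set of at most $b$ items, the joint laws of their ranks under $h$ and $h'$ are within total variation distance $b^{-2}$. Then $d_W(h,h')\le\varepsilon$.*

*Proof.* Take $g^u=h'_V$, for which (M1) holds. Let $X=U_p$, and divide it into blocks using the hierarchy of $h'$. By Lemma 5, then (1), then subadditivity,
$$
H(h'_X)\ \ge\ \sum_iH(h'_{D_i})-L^{O(1)}\frac{|X|}b\ \ge\ H(h_X)-L^{O(1)}|X|\Big(\frac1b+\sqrt\eta\Big).
$$
This gives (M2) for large $C_0$. Now apply Theorem 7 and the bound $|\sigma(x)-\sigma'(x)|\le\frac nK(|Y_x-Y'_x|+1)$. ∎

Marginals of order $b$ carry the same information as the corresponding low-frequency Fourier coefficients on the symmetric group. Corollary 8 thus says that these coefficients determine a hierarchical model up to small transport error, even when the hierarchy is unknown.

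## 5. Structure discovery II: algorithms

We now construct a matching family from data. Put
$$
\beta=\frac{\eta^2}{3b^2},\qquad w=\ell K\log(n+1),\qquad q=b\lceil w/\beta\rceil,\qquad k=2q(\lceil\log_2n\rceil+1)+b .
$$
The algorithm sees the data only through *tables*. For every $S$ with $|S|\le k$, the table is an estimate $\tilde h_S$ with $\mathrm{TV}(\tilde h_S,h_S)\le\zeta$. We choose $\zeta=L^{-O(1)}$ so that
$$
4(\zeta k\log K+2\sqrt\zeta)\le\beta,\qquad 4\zeta K(\log_2n+1)\le1 .
$$
By (1), any conditional mutual information $\hat I$ computed from a table is within $\beta$ of its true value.

### 5.1 Partitioning with anchors

The algorithm conditions on a set of *anchors* until the other items fall into small, nearly independent groups. Half of the anchors are chosen by arrival time, which is what will give (M2).

> **Algorithm 1. Partition$(W,C)$.** Here $W$ is a set of items and $C$ is the set of earlier anchors. Draw $u$ once and start with Partition$(V,\emptyset)$.
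>
> 1. If $|W|\le2q$, set $A_W=W$ and stop.
> 2. Let $R_W$ be the $q$ earliest items of $W$.
> 3. For each $G\subseteq W\setminus R_W$ with $|G|\le q$, put $A=R_W\cup G$. Call $S\subseteq W\setminus A$ *tied* if $2\le|S|\le b$ and $\hat I(Y_{S'};Y_{S''}\mid Y_{C\cup A})>2\beta$ for every partition of $S$ into two nonempty sets $S',S''$. Find the connected components $W_1,\dots,W_r$ of the hypergraph of tied sets on $W\setminus A$.
> 4. Accept the first $G$ for which every $|W_i|\le|W|/2$, and set $A_W=A$.
> 5. Call Partition$(W_i,C\cup A_W)$ for each $i$.

Write $C_W$ for the second argument of the call on $W$. The sets $A_W$ partition $V$. A chain of recursive calls has length at most $\log_2n+1$, so all the tables needed are available.

**Lemma 9.** *Step 4 always accepts some $G$.*

*Proof.* Let $v$ be the lowest node of the true hierarchy containing more than half of $W$. Its children and the set $V\setminus v$ form groups that each contain at most half of $W$.

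Let $Z$ list the states of the children, so $H(Z)\le w$. Given $Z$, the tiers in different groups are independent. This remains true after conditioning on the tiers of any set of items.

Start with $A=R_W$. While some $S\subseteq W\setminus A$ with $|S|\le b$ has $I(Y_S;Z\mid Y_{C\cup A})>\beta$, add $S$ to $A$. Each addition lowers $H(Z\mid Y_{C\cup A})$ by more than $\beta$, so at most $q$ items are added.

Now suppose $S\subseteq W\setminus A$ has at most $b$ items and meets two groups. Let $S'$ be its intersection with one of them. Then
$$
I(Y_{S'};Y_{S\setminus S'}\mid Y_{C\cup A})\le I(Y_{S'};Z\mid Y_{C\cup A})\le\beta,
$$
so $S$ is not tied. Every component therefore lies within one group. ∎

The algorithm may accept a different $G$ from the one in this proof. Nothing below depends on which one it accepts.

### 5.2 Marginal and entropy guarantees

Define $g^u$ by passing down the recursion tree and drawing $Y_{A_W}$ from the true conditional law $h(Y_{A_W}\mid Y_{C_W})$. By induction, $Y_{C_W\cup A_W}$ has the same law under $g^u$ as under $h$.

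**Proposition 10.** *The family $(g^u)$ matches $h$.*

*Proof.* **(M1).** For $S\subseteq W$ with $|S|\le b$, let $D(W,S)$ be the KL divergence from $h(Y_S\mid Y_{C_W})$ to $g^u(Y_S\mid Y_{C_W})$, averaged over $Y_{C_W}\sim h$. Data processing and the chain rule give
$$
D(W,S)\le\mathrm{TC}_h\big(Y_{S\cap W_1},\dots,Y_{S\cap W_r}\mid Y_{C_W\cup A_W}\big)+\sum_iD(W_i,S\cap W_i).
$$

To bound the first term, repeatedly split $S\setminus A_W$ until every part is tied or a singleton. A set that is not tied has a split with true conditional mutual information at most $3\beta$. There are fewer than $b$ splits, so the final parts have conditional total correlation at most $3b\beta$. Each part lies in one component, and merging parts cannot increase total correlation. The first term is thus at most $3b\beta$.

That term vanishes unless $S$ meets two components, which happens at fewer than $b$ calls. Hence $D(V,S)\le3b^2\beta=\eta^2$, and Pinsker's inequality gives (M1).

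**(M2).** Let $X$ be the union of $U_p$ and all sets $A_W$ for which $W\setminus A_W$ meets $U_p$. For such a call, $R_W\subseteq U_p$, because $R_W$ holds the earliest items of $W$. The sets $R_W$ are disjoint and $|A_W|\le2|R_W|$, so $|X|\le2|U_p|$.

If $A_W$ meets $X$, then $W$ meets $U_p$, and so $C_W\subseteq X$. Order the calls with parents before children. The chain rule gives
$$
H(g^u_X)=\sum_{W:\,A_W\cap X\ne\emptyset}H_h\big(Y_{A_W\cap X}\mid Y_{C_W}\big)\ \ge\ H(h_X).
$$
The inequality holds because the chain rule for $h_X$ has the same terms, conditioned on more variables. ∎

### 5.3 Sample size and running time

*Proof of Theorem 3.* With $O\big((K^k+k\log n+\log(1/\varepsilon))/\zeta^2\big)$ samples, all empirical tables are accurate with probability at least $1-\varepsilon/2$. Algorithm 1 then takes time $(nK)^{O(k)}=\exp(L^{O(1)})$. If it ever fails to accept a set, we output an arbitrary distribution.

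The output sampler passes down the recursion tree, draws $\hat Y_{A_W}$ given $\hat Y_{C_W}$ from the table $\tilde h_{C_W\cup A_W}$, and sorts $\hat Y$. If a conditioning event has probability zero in a table, it uses an arbitrary value.

Assume that the tables are accurate. Couple $\hat Y$ with $Y'\sim g^u$ call by call. Averaged over $Y_{C_W}\sim h$, the true and estimated conditional laws differ in total variation by at most $2\zeta$. A given call is therefore the first to disagree on its branch with probability at most $2\zeta$. It follows that
$$\mathbb E\|\hat Y-Y'\|\le2\zeta Kn(\log_2n+1)\le n/2 .$$

Proposition 10 and Theorem 7 now give a coupling with $\mathbb E\|\hat Y-Y\|\le n$. By Lemma 4, the expected transport error is at most $4/K\le\varepsilon/2$. Inaccurate tables contribute at most another $\varepsilon/2$. ∎

**Corollary 11 (partial and contaminated data).** *Theorem 3 still holds if each voter reports only the tiers of a uniformly random set of $\min(k,n)$ items, where $k=(\ell\varepsilon^{-1}\log n)^{O(1)}$. It also holds if the voters' rankings come from any distribution within total variation distance $\zeta/2$ of $h$.*

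*Proof.* Estimate each table to accuracy $\zeta/2$ from the voters who reported on the relevant items. This multiplies the sample size by $n^{O(k)}$. The proof above did not require different tables to be consistent with one another. ∎

## 6. Sample complexity lower bounds

**Proposition 12.** *Let $56\le r\le n/2$, and consider any learner using at most $\frac12\lfloor e^{r/10}\rfloor$ samples.*

1. *On some model of arity $2$, its expected transport error is at least $1/(256r)$.*
2. *On some model of arity $2$, its expected total variation error is at least $1/4$.*
3. *If $r=\lfloor n/2\rfloor$, then on some distribution on rankings its expected transport error is at least $1/144$.*

*Proof.* Suppose that rankings $\pi_z$, for $z\in\{0,1\}^r$, have $d(\pi_z,\pi_{z'})$ equal to $\alpha$ times the Hamming distance of $z,z'$. Choose $M=\lfloor e^{r/10}\rfloor$ independent uniform words, and let $h$ be uniform on the resulting list of rankings. At least half the list is unseen by the learner, and the unseen words are independent of its output $\hat h$.

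For a fixed $\sigma$, the words with $d(\sigma,\pi_z)<\alpha r/8$ lie in a Hamming ball of radius $r/4$. By Hoeffding's inequality they form at most an $e^{-r/8}$ fraction of all words. The expected mass that $\hat h$ places this close to the unseen rankings is therefore at most $Me^{-r/8}\le1/4$. The expected transport error is at least $\alpha r/32$, and the expected total variation error is at least $1/4$.

Example 2 has $\alpha=2f^2/n^2\ge1/(8r^2)$, which proves parts 1 and 2. For part 3, let $z_i$ exchange the items in ranks $i$ and $i+r$. Then $\alpha=2r/n^2$ and $r\ge n/3$. ∎

Thus $e^{\Omega(1/\varepsilon)}$ samples are necessary in Theorem 3 when $n\ge1/\varepsilon$. Changing the metric to total variation, or dropping riffled independence, raises the requirement to $e^{\Omega(n)}$.

## 7. Related work

### 7.1 Riffled independence and ranking models

The models, the use of low-order statistics and the idea of partitioning with anchors are due to Huang and Guestrin [2010]. Their theorem recovers a true split under a connectivity assumption, whereas ours approximates the whole distribution without one.

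Huang, Kapoor and Guestrin [2012] showed that partial rankings decompose along every hierarchy, and used this for inference and learning. Equation (2) is a form of that decomposition. Meek and Meilă [2014] studied identifiability and heuristic structure search when all interleavings are of Mallows type. Pérez [2026] places riffled independence and repeated insertion models [Doignon et al., 2004] within a graphical-model framework.

Efficient guarantees are known for parametric classes such as Mallows mixtures [Awasthi et al., 2014; Liu and Moitra, 2018]. Clémençon and Irurozki [2026] use Kendall transport distance to summarize ranking distributions.

### 7.2 Learning structured representations

Searching for separators with conditional information tests follows Narasimhan and Bilmes [2004] and Chechetka and Guestrin [2007]. Their separators consist of boundedly many observed variables. The states in (2) are counts over large unknown sets of items. Efficient methods for latent trees typically require nondegenerate transitions [Mossel and Roch, 2006; Choi et al., 2011], which we do not have.

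Lemma 9 uses the entropy argument behind pinning lemmas [Montanari, 2008; Raghavendra and Tan, 2012]. The pieces come from heavy-path decomposition [Sleator and Tarjan, 1983].

### 7.3 Entropy and transport

Theorem 7 is modeled on Ornstein's [1974] finitely determined processes, for which close marginals and close entropy imply small transport distance. The sequential coupling in Lemma 16 is Marton's [1986]. What is new here is the treatment of all scales of an unknown tree at once: the condition (M2), the choice of anchors that enforces it, and the monotone decoding of interleavings.

## 8. Conclusions

Riffled independence alone makes a distribution on rankings learnable in transport distance. Low-order marginals contain the necessary information, and coarse partial ratings are enough to estimate them. Neither identifiability of the hierarchy nor a parametric form for its interleavings is required.

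The exponent in our running time is large, and we make no claim that the algorithm is practical. We do not know whether polynomial time is possible for fixed $\varepsilon$, whether the order of the marginals must grow with $n$, or whether the learner can efficiently output a riffle hierarchy.

## Appendix A. Proof of Theorem 7

The hierarchy and the distributions $m_v$ are used freely here, since the coupling is needed only for the analysis. Under $h$, the tiers are independent of $u$.

### A.1 Monotonicity and rounding

For an interleaving $\tau$ at $v$ and a state $s\in\{0,\dots,|v|\}^K$, let $\tau(s)$ be the vector with entries $\tau^c(s_t)$, over light children $c$ and tiers $t$.

Fix a piece $P$, a family of interleavings $\xi$ and a state $s$ at $P^\uparrow$. Propagating $s$ by (2) gives vectors $y^\xi_x(s)$ for $x\in P$. They depend only on the interleavings in $\mathcal N(P)$. For $S\subseteq P$, put $N^\xi_S(s)=\sum_{x\in S}y_x^\xi(s)$.

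**Lemma 13.** *(a) If the sets $P_i$ partition $P$, then*
$$\sum_i\|N^\xi_{P_i}(s)-N^\xi_{P_i}(s')\|=\|N^\xi_P(s)-N^\xi_P(s')\| .$$
*(b) If $s_v$ is the state reaching $v$ from $s$ under a second family $\tau$, then*
$$\sum_{x\in P}\|y^\xi_x(s)-y^\tau_x(s)\|\le2\sum_{v\in\mathcal N(P)}\|\xi_v(s_v)-\tau_v(s_v)\| .$$
*In particular, changing the interleaving at one node $v$ has total effect at most $2Ka_v$.*

*Proof.* Coordinate $t$ of each $y_x^\xi(s)$ is a nondecreasing function of $s_t$ alone, which gives (a).

For (b), let $e_v$ be the distance between the two states reaching $v$. The functions $\xi_v^c$ are nondecreasing and sum to the identity, so they divide this distance among the children without increasing it. Replacing $\xi_v$ by $\tau_v$ changes the light children by $\|\xi_v(s_v)-\tau_v(s_v)\|$, and the heavy child by at most as much. Hence $\sum_ce_c\le e_v+2\|\xi_v(s_v)-\tau_v(s_v)\|$. Sum over $\mathcal N(P)$. ∎

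Group the interleavings at $v$ according to the functions $s\mapsto\lfloor\tau^c(s)/(\delta a_v)\rfloor$, for light $c$. Choose one representative from each group, and write $[\tau]$ for the representative of $\tau$. Each of these functions is nondecreasing with at most $1/\delta$ upward steps. The set $\Xi_v$ of representatives therefore satisfies
$$
\log|\Xi_v|\lesssim1/\delta,\qquad \|[\tau](s)-\tau(s)\|\lesssim\delta a_v\ \text{ for all }s. \tag{5}
$$
Let $m_v'$ be the law of $[\tau_v]$. By Lemma 13(b), (3) and (5), the model with distributions $m'_v$ can be coupled with $h$ so that the tier vectors differ by $\lesssim\delta n$. It suffices to couple $g^u$ with this rounded model.

### A.2 Local estimates

Node $v$ has *class* $j$ if $2^j\le a_v<2^{j+1}$. There are $O(\log n)$ classes. By (3), there are $\lesssim n/2^j$ nodes of class at least $j$.

The *window* of a class-$j$ node $v$ is the maximal piece $P$ with $v\in\mathcal N(P)$ and $|P|\le B2^j$. A node with no window is the splitting node of a piece larger than $B2^j$. By (3) and (4), for each $j$:

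- $\lesssim n/(B2^j)$ class-$j$ nodes have no window;
- $\lesssim n/(B2^j)$ pieces other than the root are windows for class $j$;
- each piece is the window of $\lesssim B$ class-$j$ nodes.

Put $p_j=\min(1,B^2/2^j)$. For a subset $S$ of a class-$j$ window, let $\hat N_S=p_j^{-1}\sum_{x\in S\cap U_{p_j}}y_x$. Under $h$, a variance calculation gives
$$
\mathbb E|\hat N_S(t)-N_S(t)|\le\sqrt{|S|(1-p_j)/p_j}\le2^j/\sqrt B. \tag{6}
$$

Define the mean response at $v$ by
$$\mu_v(s)=\mathbb E_{\tau\sim m_v}\sum_{c\text{ light}}\tau^c(s).$$
This function is nondecreasing and $1$-Lipschitz. We extend it to $\mathbb R$ with these properties and apply it to vectors coordinatewise. Monotonicity gives
$$
\mathbb E_{\tau\sim m_v}\|\tau(s)-\tau(s')\|=\|\mu_v(s)-\mu_v(s')\|. \tag{7}
$$

The state of a large node cannot be estimated accurately from a small window. The next lemma shows that its mean response can be.

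**Lemma 14.** *For each class-$j$ node $v$ with a window $P$, there are estimates $\hat o_v,\hat\mu_v$ that read only the tiers in $P\cap U_{p_j}$. Under $h$, summing over these nodes,*
$$\sum_v\mathbb E\big(\|\hat o_v-\tau_v(N_v)\|+\|\hat\mu_v-\mu_v(N_v)\|\big)\lesssim n/\sqrt B .$$

*Proof.* Take $\hat o_v=(\hat N_c)_{c\text{ light}}$. If $v\subseteq P$, take $\hat\mu_v=\mu_v(\hat N_v)$. By (6), all of these estimates together contribute $\lesssim n/\sqrt B$.

The remaining nodes lie on the segment of a window $P$ with $P^\downarrow\ne\emptyset$. Let $J$ be the set of class-$j$ nodes on this segment. Fix a tier and omit it from the notation. For $v\in J$ we have
$$N_v=\theta^*+N_{v\setminus P^\downarrow},\qquad\text{where }\theta^*=N_{P^\downarrow}\text{ and }v\setminus P^\downarrow\subseteq P .$$
Define
$$
F(\theta)=\sum_{v\in J}\mu_v\big(\theta+\hat N_{v\setminus P^\downarrow}\big),\qquad O=\sum_{v\in J}\hat N_{\operatorname{light}(v)} .
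$$
Choose $\hat\theta\in\{0,\dots,n\}$ to minimize $|F(\hat\theta)-O|$, and set $\hat\mu_v=\mu_v(\hat\theta+\hat N_{v\setminus P^\downarrow})$. All terms of $F$ are nondecreasing, so
$$
\sum_{v\in J}\big|\hat\mu_v-\mu_v(\theta^*+\hat N_{v\setminus P^\downarrow})\big|=|F(\hat\theta)-F(\theta^*)|\le2|F(\theta^*)-O| .
$$

Taken from top to bottom, the variables $N_{\operatorname{light}(v)}-\mu_v(N_v)$ are martingale differences bounded by $2^{j+1}$. Since $|J|\lesssim B$, this and (6) give
$$
\mathbb E|F(\theta^*)-O|\lesssim2^j\sqrt{|J|}+|J|\,2^j/\sqrt B\lesssim2^j\sqrt B .
$$
One more use of (6) bounds $\sum_{v\in J}\mathbb E|\hat\mu_v-\mu_v(N_v)|$ by $\lesssim2^j\sqrt B$. The root piece has $P^\downarrow=\emptyset$, so there are $\lesssim n/(B2^j)$ such windows. Sum over windows and tiers. ∎

### A.3 Decoding the interleavings

Put $\gamma=\delta^5$. Give each internal node $v$ the following private randomness, independently of everything else.

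1. Two independently and uniformly shifted cubical grids. The first has mesh $\gamma a_v$ and lies in the space of vectors $\mu_v(s)$. The second has mesh $\delta a_v$ and lies in the space of vectors $\tau(s)$. In each cell $\Gamma$ of the first grid that contains some $\mu_v(s)$, fix such a state $s^\Gamma$.
2. For each cell $\Gamma$ of the first grid and $\Delta$ of the second, an interleaving $\omega_v(\Gamma,\Delta)$ drawn from $m_v$ conditioned on $\tau(s^\Gamma)\in\Delta$. Where this is undefined, use a fixed interleaving.

Two points that are independent of the shift fall in different cells with probability at most their distance divided by the mesh.

The *label* of $v$ is
$$\xi_v=[\omega_v(\hat\Gamma,\hat\Delta)],\qquad\text{where }\hat\mu_v\in\hat\Gamma\text{ and }\hat o_v\in\hat\Delta .$$
Nodes without windows get a fixed label in $\Xi_v$. Labels can be computed from any vector in $[K]^V$.

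Under $h$ we also define the *ideal label*
$$\xi^*_v=[\omega_v(\Gamma,\Delta)],\qquad\text{where }\mu_v(N_v)\in\Gamma\text{ and }\tau_v(s^\Gamma)\in\Delta .$$
Let $\rho_v=\mathbb P_h(\xi_v\ne\xi_v^*\mid u)$.

**Lemma 15.** *Under $h$:*

*(a) the ideal labels are independent, have laws $m'_v$, and are independent of $u$;*

*(b) $\mathbb E\|\xi_v^*(N_v)-\tau_v(N_v)\|\lesssim\delta a_v$;*

*(c) $\sum_{v\text{ of class }j}\mathbb E\rho_v\lesssim\delta^4n/2^j$.*

*Proof.* Expose the nodes from top to bottom. Condition on the interleavings and private randomness of earlier nodes, and on the grids at $v$. This fixes $N_v$ and $\Gamma$, while $\tau_v$ still has law $m_v$. The interleaving $\tau'=\omega_v(\Gamma,\Delta)$ resamples $\tau_v$ conditionally on the cell containing $\tau_v(s^\Gamma)$. It therefore also has law $m_v$, which proves (a).

By (7), moving from $N_v$ to $s^\Gamma$ changes each of $\tau_v(\cdot)$ and $\tau'(\cdot)$ by at most $K\gamma a_v$ in expectation. The vectors $\tau_v(s^\Gamma)$ and $\tau'(s^\Gamma)$ lie in the same cell, so they differ by $\lesssim\delta a_v$. Together with (5), this proves (b).

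If $v$ has a window, the two labels agree whenever $(\hat\Gamma,\hat\Delta)=(\Gamma,\Delta)$. Hence
$$
\mathbb E\rho_v\le\frac{\mathbb E\|\hat\mu_v-\mu_v(N_v)\|}{\gamma a_v}+\frac{\mathbb E\|\hat o_v-\tau_v(N_v)\|+K\gamma a_v}{\delta a_v}.
$$
Sum using Lemma 14, and add the nodes without windows. The total is
$$\lesssim\frac n{2^j}\Big(\frac1{\gamma\sqrt B}+\frac\gamma\delta+\frac1B\Big)\lesssim\frac{\delta^4n}{2^j}. \qquad ∎$$

### A.4 The decoded interleavings are nearly independent

**Lemma 16.** *Compute the labels $\xi$ from $Y'\sim g^u$. For each $u$, they can be coupled with independent $\xi_v^\circ\sim m'_v$ so that, averaging over $u$,*
$$\sum_va_v\,\mathbb P(\xi_v\ne\xi_v^\circ)\lesssim\sqrt\delta\,n .$$

*Proof.* Fix $u$ and a class $j$. Let $\mathcal V$ be the set of nodes of class at least $j$, and put $n_j=n/2^j$. Take $X$ from (M2) with $p=p_j$, so that $\mathbb E|X|\le2B^2n_j$. We first bound the total correlation of $(\xi_v)_{v\in\mathcal V}$.

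Call $v\in\mathcal V$ *good* if it has a window containing at most $b$ items of $X$, and *bad* otherwise. By (4) and the counts in Section A.2,
$$
\mathbb E\,\#\{\text{bad nodes}\}\lesssim n_j/B+B\,\mathbb E|X|/b\lesssim n_j/B. \tag{8}
$$
The window of a good node lies within one of the maximal pieces of Lemma 5. Its label reads only items of $X$, because $p_{j'}\le p_j$ for $j'\ge j$. Group the good nodes by these pieces. The labels in group $i$ are then a function of $Y'_{D_i}$ and of private randomness.

*Between groups.* By data processing, the total correlation between the groups is at most
$$\sum_iH(g^u_{D_i})-H(g^u_X).$$
By (M1), (1), (M2) and Lemma 5, this is $\lesssim|X|(\sqrt\eta+B^{-3}+1/b)$. Its expectation is $\lesssim n_j/B$.

*Within a group.* By (M1) and Lemma 15(a), the labels of one group can be coupled with independent variables $\xi^*_v\sim m'_v$ so that $\xi_v\ne\xi_v^*$ with probability at most $\rho_v+\eta$. Their total correlation is at most
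$$
\sum_v\big(H(\xi_v\mid\xi_v^*)+H(\xi_v^*\mid\xi_v)\big)\lesssim\delta^{-1}\sum_v\sqrt{\rho_v+\eta},
$$
by (1) and (5). By Lemma 15(c) and Cauchy–Schwarz, the expected sum over all groups is $\lesssim\delta n_j$.

Each bad node adds at most $\log|\Xi_v|\lesssim1/\delta$. Altogether,
$$
\mathbb E_u\,\mathrm{TC}\big((\xi_v)_{v\in\mathcal V}\big)\lesssim\delta n_j. \tag{9}
$$

Now order all internal nodes by decreasing class. At each $v$, maximally couple the conditional law of $\xi_v$, given the earlier labels, with $m'_v$. The resulting variables $\xi_v^\circ$ are independent. By Pinsker's inequality,
$$
\mathbb P(\xi_v\ne\xi_v^\circ\mid u)\le\mathrm{TV}(\operatorname{law}\xi_v,m'_v)+\sqrt{I(\xi_v;\text{earlier labels})/2}.
$$
The first term is at most $\rho_v+\eta$ for a good node and at most $1$ for a bad node. Summed over $\mathcal V$, the mutual informations equal the total correlation in (9).

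By (8), (9), Lemma 15(c) and Cauchy–Schwarz, the expected number of disagreements in class $j$ is $\lesssim\sqrt\delta\,n_j$. Multiply by $2^{j+1}$ and sum over classes. ∎

### A.5 The decoded interleavings reproduce the tiers

For each piece $P$, choose $B$ independent uniform items of $P$. Given a tier vector, let $M_P$ be $|P|$ times the average of $y_x$ over these items. Under $h$,
$$
\mathbb E\|M_P-N_P\|\le K|P|/\sqrt B. \tag{10}
$$
For a single leaf $x$, we have $M_{\{x\}}=y_x$ exactly.

Fix a piece $P$ that is not a single leaf, and let $\mathcal F(P)$ consist of $P$ and its children. Call $v\in\mathcal N(P)$ *large* if $a_v\ge\delta|P|$. By (3), there are $\lesssim1/\delta$ large nodes.

Let $\bar N^\xi_S(s)$ be the expectation of $N_S^\xi(s)$ when the interleavings at large nodes are held fixed and the others are redrawn independently from $m'_v$. Define
$$
\Phi_P(Y,\xi)=\min_s\sum_{S\in\mathcal F(P)}\|\bar N_S^\xi(s)-M_S\|,\qquad
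\Omega_P(\xi)=\max_s\sum_{S\in\mathcal F(P)}\|N^\xi_S(s)-\bar N_S^\xi(s)\| .
$$
Here $s$ ranges over states at $P^\uparrow$, and $M_S$ is computed from $Y$. We have $0\le\Phi_P\lesssim|P|$. By Lemma 13(b), changing one $\xi_v$ changes $\Phi_P$ by $\lesssim a_v$.

If the $\xi_v$ are independent with laws $m_v'$, then
$$
\mathbb E\,\Omega_P(\xi)\lesssim\sqrt\delta\,|P|. \tag{11}
$$
To see this, condition on the large nodes. Each coordinate of $N_S^\xi(s)$ has bounded differences $\lesssim a_v$ in the remaining variables, and for these $\sum a_v^2\lesssim\delta|P|^2$. Coordinate $t$ depends only on $s_t$, which has at most $n+1$ values. McDiarmid's inequality and a union bound give (11).

**Lemma 17.** *For $Y'\sim g^u$ and the coupling of Lemma 16, $\ \sum_P\mathbb E\,\Phi_P(Y',\xi^\circ)\lesssim\sqrt\delta\,n$.*

*Proof.* First work under $h$ with the ideal labels, and take $s=N_{P^\uparrow}$. The triangle inequality and Lemma 13(b) give
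$$
\Phi_P(Y,\xi^*)\le\Omega_P(\xi^*)+4\sum_{v\in\mathcal N(P)}\|\xi_v^*(N_v)-\tau_v(N_v)\|+\sum_{S\in\mathcal F(P)}\|N_S-M_S\| .
$$
By (11), Lemma 15(b), (3) and (10), the expectation is $\lesssim\sqrt\delta|P|$. Summing over pieces gives $\lesssim\sqrt\delta n$ by (4). Each node belongs to $O(\log n)$ sets $\mathcal N(P)$, so replacing $\xi^*$ by the decoded labels $\xi$ adds $\lesssim\sum_va_v\mathbb E\rho_v\lesssim\delta^4n$.

Next we pass from $h$ to $g^u$. With decoded labels, $\Phi_P$ reads only the items used for the $M_S$ and the sampled items in the windows of large nodes. This set is determined by $u$ and the random choices of items, and does not depend on the tiers.

A window contains at most $B^3$ sampled items in expectation. The set read therefore has expected size $\lesssim B^3/\delta$, and it has more than $b$ items with probability $\lesssim1/(B\delta)$. Whenever it has at most $b$ items, (M1) applies. Replacing $Y$ by $Y'$ thus changes $\mathbb E\Phi_P$ by $\lesssim|P|\big(\eta+1/(B\delta)\big)$.

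Finally, Lemma 16 lets us replace $\xi$ by $\xi^\circ$ at a total cost of $\lesssim\sqrt\delta n$. ∎

*Proof of Theorem 7.* Let $Y^\circ$ be the tiers generated by the interleavings $\xi^\circ$. For each $u$, this is an exact sample from the rounded model. Put
$$e_P=\|N_P(Y^\circ)-M_P(Y')\| .$$

Consider a piece $P$ with children $P_i$. Let $s^\circ$ be the state of $Y^\circ$ at $P^\uparrow$, and let $s$ attain the minimum in $\Phi_P(Y',\xi^\circ)$. Omitting the superscript $\xi^\circ$, Lemma 13(a) gives
$$
\begin{aligned}
\sum_ie_{P_i}
&\le\|N_P(s^\circ)-N_P(s)\|+\sum_i\|N_{P_i}(s)-M_{P_i}\|\\
&\le e_P+\sum_{S\in\mathcal F(P)}\|N_S(s)-M_S\|\\
&\le e_P+\Phi_P(Y',\xi^\circ)+\Omega_P(\xi^\circ).
\end{aligned}
$$
The coefficient of $e_P$ is one, so summing over the tree of pieces telescopes:
$$
\|Y^\circ-Y'\|=\sum_xe_{\{x\}}\le e_V+\sum_P\big(\Phi_P(Y',\xi^\circ)+\Omega_P(\xi^\circ)\big).
$$

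The root state is deterministic and $M_V$ reads at most $B\le b$ items. Hence $\mathbb Ee_V\lesssim n(B^{-1/2}+\eta)$ by (10) and (M1). Lemma 17, (11) and (4) bound the expectation of the remaining sum by $\lesssim\sqrt\delta n$. Coupling the rounded model with $h$, as in Section A.1, completes the proof. ∎
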